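# Diagonal subdifferential operators under constraints with values in a reflexive space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed and convex subset of a Banach space $X$. Let $f:C\times C\to\mathbb R$ be concave and upper semicontinuous in its first argument, convex and lower semicontinuous in the second, and zero on the diagonal. Iusem and Svaiter proved that the diagonal subdifferential of $f$ is maximal monotone if either $X$ is reflexive or the cone generated by $C$ at one of its points is a closed subspace. We ask whether the two hypotheses can be combined, by requiring only that this cone contain a closed subspace $Y$ with $X/Y$ reflexive. The answer depends on the space. It is affirmative when $X^*$ is isometric to an $L^1$ space, in particular in $C(\Omega)$ and $L^\infty$. It is negative in $L^1(\mu)$ with $\mu$ $\sigma$-finite: for every bounded linear map $A$ of this space onto an infinite dimensional reflexive Banach lattice, the cone $\{x:Ax\ge0\}$ carries a continuous, skew-symmetric, concave-convex bifunction whose diagonal subdifferential is empty at every point. We also show that maximality can fail in $\ell_1\times\ell_2$ when $C$ is the sum of a closed subspace and the unit ball of $\ell_2$.

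**Key words:** Equilibrium problem, maximal monotone operator, diagonal subdifferential, constraint qualification, reflexive quotient.

**Mathematics Subject Classification (2020):** 47H05, 49J35, 46B10.

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$, and $C\subset X$ is nonempty, closed and convex. The *diagonal subdifferential* operators of $f:C\times C\to\mathbb R$ are given at $x\in C$ by

$$R_f(x)=\{x^*\in X^*: f(x,x)-f(y,x)\ge\langle y-x,x^*\rangle\ \ \forall y\in C\},$$

$$S_f(x)=\{x^*\in X^*: f(x,y)-f(x,x)\ge\langle y-x,x^*\rangle\ \ \forall y\in C\},$$

and are empty outside $C$. We label the assumptions on $f$ as in [10].

- A1) $f(\cdot,y)$ is concave and upper semicontinuous for each $y\in C$.
- A2) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
- A3) $f$ vanishes on the diagonal.
- A4) $f(x,y)+f(y,x)\le0$ on $C\times C$.
- A5) $f(x,y)+f(y,x)\ge0$ on $C\times C$.

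The equilibrium problem $\mathrm{EP}(f,C)$ asks for $\hat x\in C$ with $f(\hat x,\cdot)\ge0$ on $C$; see [1]. Under (A3) its solutions are the zeros of $S_f$. The theory of monotone inclusions applies to it once $S_f$ is known to be maximal monotone. This property was studied by Krauss [11] for saddle functions, and by Iusem [9] for unconstrained bifunctions in reflexive spaces.

Iusem and Svaiter [10] treated the constrained case by means of convex functions on $X\times X^*$. Call $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ *admissible* if it is proper, convex, lower semicontinuous in the strong$\times$weak$^*$ topology, and

$$h(x,x^*)\ge\langle x,x^*\rangle,\qquad h^*(x^*,x)\ge\langle x,x^*\rangle\qquad\forall (x,x^*)\in X\times X^*.\tag{1}$$

Let $T_h$ be the operator whose graph $G(T_h)$ is the set where the first inequality is an equality. Let $D_1(h)$ be the projection of the domain of $h$ onto $X$.

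**Theorem 1** (Burachik and Svaiter [6]; Marques Alves and Svaiter [14]). *Let $h$ be admissible. If $X$ is reflexive, or if $\bigcup_{\lambda>0}\lambda[D_1(h)-x^0]$ is a closed subspace for some $x^0\in D_1(h)$, then $T_h$ is maximal monotone.*

It is deduced in [10] that $R_f=S_f$ is maximal monotone under (A1)–(A3), and that $R_f$ is maximal monotone under (A2)–(A4), provided that the same alternative holds with $C$ in place of $D_1(h)$. The same alternative appears in the work of Boţ and Grad [3].

The two branches of this alternative suggest a single principle: room to move inside $C$ should be needed only in the directions responsible for the lack of reflexivity. For a convex set $D\subset X$, this is expressed by the following condition.

**(Q)** There exist $x^0\in D$ and a closed subspace $Y\subset\bigcup_{\lambda>0}\lambda[D-x^0]$ such that $X/Y$ is reflexive.

The first branch is the case $Y=\{0\}$. The second is the case $Y=X$, once $X$ is replaced by the subspace in question. Condition (Q) holds for every set $C=\{x:Ax\in E\}$, where $A$ is a bounded linear map onto a reflexive space and $E$ is nonempty, closed and convex. Here $E$ needs no interior of any kind; it may be the positive cone of $L^2$.

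We show that the validity of this principle depends on the geometry of $X$.

In Section 2 we prove that (Q) suffices, both in Theorem 1 and in the results of [10], whenever $X^*$ is isometric to an $L^1$ space. This includes $C(\Omega)$ for compact $\Omega$, and $L^\infty$.

In Section 3 we prove that (Q) does not suffice in $L^1(\mu)$, with $\mu$ $\sigma$-finite. For *every* bounded linear map $A$ of $L^1(\mu)$ onto an infinite dimensional reflexive Banach lattice, the cone $\{x:Ax\ge0\}$ carries a continuous $f$ satisfying (A1)–(A5) for which $R_f$ and $S_f$ have empty graph. Thus the constraint $Ax\ge0$, with $A$ onto $\ell_2$, is always a valid domain for the theorems of [10] in $C[0,1]$, and never in $L^1[0,1]$.

In Section 4 we show that the two branches cannot be combined by adding the sets either. Maximality can fail on the sum of a closed subspace and a Hilbert ball.

Our proofs build on two earlier ideas. The passage from approximate to exact points of a graph by successive corrections is modelled on Marques Alves and Svaiter [13]; see also Simons [15]. In our setting the dual corrections need not be summable in norm, and the main task is to keep their partial sums bounded. The skew form in Section 3 goes back to Gossez [8]. Related triangular operators were used by Bueno and Svaiter [4], and, in countably many weighted blocks, in Yang's recent counterexample to Rockafellar's sum conjecture [16]; see also [2]. Those examples concern type (D), ranges and sums of maximal monotone operators. Here the blocks are coupled by a capacity constraint, which keeps the candidate subgradients bounded on $\ker A$ while forcing them to be unbounded on $X$.

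## 2 Maximal monotonicity of the diagonal subdifferential operators when $X^*$ is an $L^1$ space

Let $Y$ be a closed subspace of $X$ with $X/Y$ reflexive. Its annihilator $Y^\perp=(X/Y)^*$ is reflexive, and the weak and weak$^*$ topologies agree on it. Each function $\|\cdot-b\|$ on $X^*$ is weak$^*$ lower semicontinuous. We need a version of this fact that is uniform in $b\in Y^\perp$.

**(U)** If $N\subset X^*$ is bounded and convex, $\bar x^*$ lies in its weak$^*$ closure, and $M,\varepsilon>0$, then there exists $y^*\in N$ such that

$$\|y^*-b\|\ge\|\bar x^*-b\|-\varepsilon\qquad\text{for all } b\in Y^\perp\text{ with }\|b\|\le M.$$

We will use a theorem of Bukhvalov and Lozanovskii [5]. It states that if $\lambda$ is a finite measure, then any family of bounded convex subsets of $L^1(\lambda)$, each closed under convergence in measure, has nonempty intersection provided that it has the finite intersection property.

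**Proposition 1.** *Let $X/Y$ be reflexive. Then (U) holds in each of the following cases:*

*i) $X^*$ is isometric to $L^1(\mu)$ for some measure $\mu$;*

*ii) $X=Y\times Z$ with the maximum norm.*

*Proof.* i) The set $W=\{b\in Y^\perp:\|b\|\le M\}$ is weakly compact in $L^1(\mu)$. By the Dunford–Pettis theorem there is $e\in L^1(\mu)$, $e\ge0$, such that $\|(|b|-e)^+\|\le\varepsilon$ for all $b\in W$. Let $d\lambda=e\,d\mu$.

For each convex weak$^*$ neighborhood $V$ of $\bar x^*$, take the closure in $\lambda$-measure of $\{y^*/e:y^*\in N\cap V\}$, where the functions are restricted to $\{e>0\}$. These closures are convex, are bounded in $L^1(\lambda)$ by Fatou's lemma, and have the finite intersection property. So they have a common element $v/e$, where $v\in L^1(\mu)$ vanishes outside $\{e>0\}$.

Choose $V$ on which $\|\cdot-v\|\ge\|\bar x^*-v\|-\varepsilon$. By dominated convergence there is $y^*\in N\cap V$ with

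$$\big\|\min\{|y^*-v|,\ e+|v|\}\big\|\le\varepsilon.$$

For $b\in W$ we have $|v-b|\le e+|v|+(|b|-e)^+$, so that $\|\min\{|y^*-v|,|v-b|\}\|\le2\varepsilon$. The scalar inequality $|\xi+\eta|\ge|\xi|+|\eta|-2\min\{|\xi|,|\eta|\}$ now gives

$$\|y^*-b\|\ge\|y^*-v\|+\|v-b\|-4\varepsilon\ge\|\bar x^*-b\|-5\varepsilon.$$

ii) Here $X^*=Y^*\times Z^*$ with the sum norm, and $Y^\perp=\{0\}\times Z^*$. Since $Z$ is reflexive and $N$ is convex, $\bar x^*$ lies in the weak$^*\times$strong closure of $N$. The claim follows from the weak$^*$ lower semicontinuity of the norm of $Y^*$. □

**Theorem 2.** *Let $h$ be admissible, and suppose that $D_1(h)$ satisfies (Q) with a subspace $Y$ for which (U) holds. Then $T_h$ is maximal monotone, and its graph is also the set where the second inequality in (1) is an equality. In particular, (Q) alone suffices when $X^*$ is isometric to an $L^1$ space.*

The proof rests on three lemmas, in which the hypotheses of Theorem 2 are in force. For $z=(x,x^*)$ and $w=(y,y^*)$, write

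$$\pi(z)=\langle x,x^*\rangle,\qquad z\cdot w=\langle x,y^*\rangle+\langle y,x^*\rangle,$$

$$g(z)=h^*(x^*,x)=\sup_w\{z\cdot w-h(w)\},\qquad\delta=g-\pi\ge0.$$

By the Fenchel–Moreau theorem, $g$ is proper and $h(z)=\sup_w\{z\cdot w-g(w)\}$. For $p\in X\times X^*$ define

$$H_p(w)=\delta(w)+\pi(w-p)=g(w)-w\cdot p+\pi(p).$$

This function is convex and strong$\times$weak$^*$ lower semicontinuous, and

$$H_p(p)=\delta(p),\qquad\inf H_p=\pi(p)-h(p)\le0.\tag{2}$$

We denote by $|x^*|_V$ the norm of the restriction of $x^*$ to a subspace $V$. By the Hahn–Banach theorem, if $|x^*|_Y\le\kappa$ then $\|x^*-b\|\le\kappa$ for some $b\in Y^\perp$.

**Lemma 1.** *There exist $r,\beta>0$ such that*

$$g(y,y^*)\ge\langle x^0,y^*\rangle+r|y^*|_Y-\beta(1+\|y\|)\qquad\forall(y,y^*)\in X\times X^*.\tag{3}$$

*Proof.* Let $B_n$ be the set of $v\in Y$ such that $h(x^0+v,v^*)\le n$ for some $v^*$ with $\|v^*\|\le n$. These sets are convex, increase with $n$, and eventually contain $0$. By (Q), $Y=\bigcup_n n(B_n\cap-B_n)$. By Baire's theorem, the closure of some $B_n$ contains a ball of $Y$ with center $0$ and radius $r>0$. For $v\in B_n$ we have

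$$g(y,y^*)\ge\langle x^0+v,y^*\rangle-n\|y\|-n.$$

Take the supremum over $v$ and put $\beta=n$. □

Given a finite dimensional subspace $F\subset X$ and $L\ge1$, define

$$\nu_*(x^*)=\max\{\|x^*\|/L,\ |x^*|_F\},\qquad\nu(x)=\sup\{\langle x,x^*\rangle:\nu_*(x^*)\le1\}.$$

Then $\nu$ is an equivalent norm on $X$, with dual norm $\nu_*$. Moreover $\nu_*\le\|\cdot\|$ and $\nu\ge\|\cdot\|$, and $\nu=\|\cdot\|$ on $F$. The constants in the next two lemmas do not depend on $F$ or $L$.

**Lemma 2.** *For every $m>0$ there exists $\kappa=\kappa(m)\ge m+1$ with the following property. Let $\alpha\in(0,1]$, and let $p=(x,x^*)$ satisfy $\nu(x-x^0)\le m$ and $\nu_*(x^*)\le m$. Then there exist a convex set $N\subset X^*$ and a point $\bar x^*$ in its weak$^*$ closure such that $\rho:=\nu_*(\bar x^*-x^*)\le\kappa$ and, for every $y^*\in N$:*

*i) $|y^*|_Y\le\kappa$, $\ \|y^*-\bar x^*\|\le3\kappa$ and $|y^*-\bar x^*|_F\le\alpha$;*

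*ii) there is $y\in X$ such that $\sigma:=\nu(y-x)\le\kappa$ and*

$$H_p(y,y^*)+\tfrac12\sigma^2+\tfrac12\rho^2\le\alpha.\tag{4}$$

*Proof.* We first find $\bar x^*$. Define convex functions on $X^*$ and on $X$ by

$$\Phi(y^*)=\inf_y\{H_p(y,y^*)+\tfrac12\nu(y-x)^2\},\qquad\psi(u)=\sup_{y^*}\{\langle u,y^*-x^*\rangle-\Phi(y^*)\}.$$

Note that

$$H_p(y,y^*)=g(y,y^*)-\langle y-x,x^*\rangle-\langle x,y^*\rangle.\tag{5}$$

The function $\Phi$ is not identically $+\infty$, and $\psi(x^0-x)<+\infty$ by (3) and (5). Hence $\psi$ is proper, and $\psi^*(v^*)=\bar\Phi(x^*+v^*)$, where $\bar\Phi$ is the weak$^*$ lower semicontinuous hull of $\Phi$.

For $q=(u,v^*)$ we have $H_p(w)-(w-p)\cdot q=H_{p+q}(w)-\pi(q)$. Since $\nu^2$ is continuous, Fenchel's duality theorem (see [17]) and (2) give

$$-\psi(u)=\max_{v^*}\Big\{\inf_w\big[H_p(w)-(w-p)\cdot(u,v^*)\big]-\tfrac12\nu_*(v^*)^2\Big\}\le\max_{v^*}\big\{-\langle u,v^*\rangle-\tfrac12\nu_*(v^*)^2\big\}=\tfrac12\nu(u)^2.$$

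Thus $\psi+\frac12\nu^2\ge0$ on $X$. A second application of Fenchel's theorem yields $v^*$ with $\psi^*(v^*)+\frac12\nu_*(v^*)^2\le0$. Put $\bar x^*=x^*+v^*$, so that $\bar\Phi(\bar x^*)+\frac12\rho^2\le0$. Then $\bar x^*$ lies in the weak$^*$ closure of the convex set

$$N_0=\{y^*:\ \Phi(y^*)+\tfrac12\rho^2<\alpha,\ \ |y^*-\bar x^*|_F\le\alpha,\ \ \langle x-x^0,y^*-\bar x^*\rangle\le1\}.$$

Given $y^*\in N_0$, choose $y$ satisfying (4). Combining (3), (4) and (5), we get

$$r|y^*|_Y+\tfrac12\sigma^2+\tfrac12\rho^2\le2+m\sigma+m(m+\rho)+\beta(1+\|x^0\|+m+\sigma).$$

Therefore $|y^*|_Y$, $\sigma$ and $\rho$ are bounded by a constant $\kappa\ge m+1$ which depends only on $m$, $r$, $\beta$ and $\|x^0\|$.

Let $N=\{y^*\in N_0:\|y^*-\bar x^*\|\le3\kappa\}$. It remains to see that $\bar x^*$ lies in the weak$^*$ closure of $N$. Consider the convex set

$$\Delta=\{(a,b)\in X^*\times Y^\perp:\ \|a\|\le\kappa,\ a+b\in N_0\}.$$

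Every element of $N_0$ is of the form $a+b$ with $(a,b)\in\Delta$. By weak$^*$ compactness of balls, $\bar x^*=\bar a+\bar b$ for some $(\bar a,\bar b)$ in the weak$^*\times$weak$^*$ closure of $\Delta$. The weak$^*$ topology of $Y^\perp$ is its weak topology, so this closure equals the weak$^*\times$strong closure. Hence there is a net $(a_i,b_i)$ in $\Delta$ with $a_i+b_i\to\bar x^*$ weak$^*$ and $\|b_i-\bar b\|\le\kappa$. Since $\|a_i-\bar a\|\le2\kappa$, we have $a_i+b_i\in N$. □

The next lemma is the only place where (U) is used.

**Lemma 3.** *Let $m>0$, $\kappa=\kappa(m+1)$ and $L\ge4\kappa$. Suppose that $z_0=(x_0,x_0^*)$ satisfies*

$$\nu(x_0-x^0)\le m,\qquad\nu_*(x_0^*)\le m,\qquad|x_0^*|_Y\le m,\qquad s_0:=\sqrt{\delta(z_0)}\le1/32.$$

*Then there exists $z=(x,x^*)$ with*

$$\delta(z)=0,\qquad\nu(x-x_0)\le4s_0,\qquad\nu_*(x^*-x_0^*)\le12s_0+2\kappa/L.$$

*Proof.* Put $M=\|x_0^*\|+3L$. We construct points $z_n=(x_n,x_n^*)$ such that $s_n=\sqrt{\delta(z_n)}$ decreases and, with $d_n=s_0-s_n$,

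$$\nu(x_n-x_0)\le4d_n,\qquad|x_n^*-x_0^*|_F\le12d_n,\qquad|x_n^*|_Y\le\kappa,\tag{6}$$

$$\|x_n^*-b\|\ge\|x_0^*-b\|-12Ld_n\qquad\forall b\in Y^\perp\text{ with }\|b\|\le M,\tag{7}$$

$$\|x_n^*-x_0^*\|\le12Ld_n+2\kappa.\tag{8}$$

These hold for $n=0$. Suppose they hold for $n$. If $s_n=0$, take $z=z_n$. Otherwise put $s=s_n$ and $t=s/4$.

By (6) and (8), $\nu(x_n-x_0)\le1$ and $\nu_*(x_n^*-x_0^*)\le1$. So Lemma 2 applies at $p=z_n$, with $m+1$ in place of $m$ and $\alpha=s^2/2$. It provides $N$, $\bar x^*$ and $\rho$. Apply (U) to the bounded convex set $x_n^*+t(N-x_n^*)$ and the point $x_n^*+t(\bar x^*-x_n^*)$, with $\varepsilon=Lts$. We obtain $y^*\in N$ such that $x_{n+1}^*=x_n^*+t(y^*-x_n^*)$ satisfies

$$\|x_{n+1}^*-b\|\ge\|x_n^*-b\|-Lt(\rho+s)\qquad\forall b\in Y^\perp\text{ with }\|b\|\le M.\tag{9}$$

Take $y$ and $\sigma$ as in Lemma 2(ii), and set $w=(y,y^*)$ and $z_{n+1}=z_n+t(w-z_n)$.

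By Lemma 2(i), $\nu_*(y^*-x_n^*)\le\rho+1$. The convexity of $H_{z_n}$ and (4) give

$$s_{n+1}^2=H_{z_n}(z_{n+1})-t^2\pi(w-z_n)\le s^2-\tfrac t2(s^2+\sigma^2+\rho^2)+t^2\sigma(\rho+1).$$

Since $t\sigma\rho\le(\sigma^2+\rho^2)/8$ and $t\sigma\le(s^2+\sigma^2)/8$, it follows that

$$s_{n+1}^2\le s^2-\tfrac t4(s^2+\sigma^2+\rho^2).$$

Thus $d:=s-s_{n+1}$ is positive, and $2sd\ge\frac t4(s^2+\sigma^2+\rho^2)$. Consequently

$$ts\le8d,\qquad t\sigma\le4d,\qquad t\rho\le4d.\tag{10}$$

Now (6) and (7) for $n+1$ follow from (9), (10) and Lemma 2(i).

To prove (8) for $n+1$, begin with the rough estimate

$$\|x_{n+1}^*-x_0^*\|\le L+Lt(\rho+1)\le2L.$$

By (6) there is $b\in Y^\perp$ with $\|x_{n+1}^*-b\|\le\kappa$. The rough estimate shows that $\|b\|\le M$. Then (7) gives $\|x_0^*-b\|\le\kappa+12Ld_{n+1}$, and (8) follows from the triangle inequality.

Suppose that the construction does not stop. By (10), $\sum s_n^2\le32s_0$, so $s_n\to0$. Also by (10), $\sum\nu(x_{n+1}-x_n)\le4s_0$, so $(x_n)$ converges strongly to some $x$. By (8), $(x_n^*)$ is bounded and has a weak$^*$ cluster point $x^*$. Along a corresponding subnet $\pi(z_n)\to\pi(z)$, and the lower semicontinuity of $g$ gives $\delta(z)=0$. The estimates (6) and (8) pass to the limit. □

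*Proof of Theorem 2.* Suppose that $h(z)=\pi(z)$. For all $w$ and all $t\in(0,1]$,

$$th(w)+(1-t)\pi(z)\ge\pi(z+t(w-z)).$$

Subtracting $\pi(z)$, dividing by $t$ and letting $t\to0$, we get $h(w)\ge z\cdot w-\pi(z)$. Hence $g(z)=\pi(z)$. The same argument applies with $h$ and $g$ interchanged, so $G(T_h)=\{\delta=0\}$. For $z,w$ in this set, $\pi(z-w)=h(z)+g(w)-z\cdot w\ge0$. Thus $T_h$ is monotone.

Now let $p=(x,x^*)$ satisfy $\pi(z-p)\ge0$ for all $z\in G(T_h)$. Fix a finite dimensional subspace $F$ containing $x$ and $x^0$. Put $m_0=1+\|x-x^0\|+\|x^*\|$ and $\kappa_0=\kappa(m_0)$. For each $L\ge1$, using the norms associated with $F$ and $L$, define

$$\Theta_L(u,u^*)=\langle u,u^*\rangle+\tfrac12\nu(u)^2+\tfrac12\nu_*(u^*)^2\ge0.$$

Apply Lemma 2 at $p$ with $\alpha=1/L$, and choose a pair $w_L=(y,y^*)$ as in that lemma. Since $\nu_*(y^*-\bar x^*)\le3\kappa_0/L$ and $\rho\le\kappa_0$, (4) yields

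$$0\le\delta(w_L)+\Theta_L(w_L-p)\le\frac1L+\frac12\Big(\rho+\frac{3\kappa_0}L\Big)^2-\frac12\rho^2\longrightarrow0\qquad(L\to\infty).$$

For large $L$, the point $w_L$ satisfies the hypotheses of Lemma 3 with $m=m_0+4\kappa_0$. So there are points $z_L=(x_L,x_L^*)\in G(T_h)$ whose distance to $w_L$, in the norm $\nu+\nu_*$, tends to $0$. On balls of a fixed radius for this norm, $\Theta_L$ is Lipschitz with a constant independent of $L$. Hence $\Theta_L(z_L-p)\to0$.

By the choice of $p$, all three terms of $\Theta_L(z_L-p)$ are nonnegative. Therefore

$$\|x_L-x\|\to0,\qquad|x_L^*-x^*|_F\to0,\qquad H_p(z_L)=\pi(z_L-p)\to0.$$

Since $F$ can be taken to contain any finite set, the infimum of $H_p$ over every strong$\times$weak$^*$ neighborhood of $p$ is at most $0$. By lower semicontinuity, $\delta(p)=H_p(p)\le0$. Thus $p\in G(T_h)$. □

**Theorem 3.** *Suppose that $C$ satisfies (Q), and that $X^*$ is isometric to an $L^1$ space or, more generally, that (U) holds for the subspace in (Q).*

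*i) Under (A1), (A2) and (A3), $R_f=S_f$ is maximal monotone.*

*ii) Under (A2), (A3) and (A4), $R_f$ is maximal monotone.*

*iii) Under (A1), (A3) and (A5), $S_f$ is maximal monotone.*

*Proof.* For $x\in C$ put

$$h(x,x^*)=\sup_{y\in C}\{\langle y,x^*\rangle-f(x,y)\},\qquad\hat h(x,x^*)=\sup_{y\in C}\{\langle y,x^*\rangle+f(y,x)\},$$

and let both functions be $+\infty$ for $x\notin C$. The proofs of Theorems 3 and 4 in [10] establish the following facts without using reflexivity or any qualification on $C$. In case (i), $h$ is admissible, $D_1(h)=C$, and the two equality sets in (1) are the graphs of $S_f$ and $R_f$. In case (ii), $\hat h$ is admissible, $D_1(\hat h)=C$ and $T_{\hat h}=R_f$. So (i) and (ii) follow from Theorem 2. Item (iii) is item (ii) applied to $(x,y)\mapsto-f(y,x)$. □

As an example, let $r_n$ be the Rademacher functions and define $A:C[0,1]\to\ell_2$ by $Ax=(\int_0^1xr_n)_n$. By Khintchine's inequality $A^*$ is an isomorphic embedding, so $A$ is onto. Theorem 3 applies to $C=\{x:Ax\ge0\}$ with $Y=\ker A$. The results of [10] and [3] do not apply, because the positive cone of $\ell_2$ spans $\ell_2$ and has empty algebraic interior.

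## 3 Empty diagonal subdifferential operators for a concave-convex $f$ on $L^1$

**Theorem 4.** *Let $X=L^1(\mu)$ with $\mu$ $\sigma$-finite, let $Z$ be an infinite dimensional reflexive Banach lattice, and let $A:X\to Z$ be bounded, linear and onto. Put $C=\{x\in X:Ax\ge0\}$. Then there exists a continuous $f:C\times C\to\mathbb R$ satisfying (A1)–(A5) and $|f(x,y)|\le1+2\|x\|+2\|y\|$, such that*

$$R_f(x)=S_f(x)=\emptyset\qquad\forall x\in X.$$

We obtain $f$ as the value of a symmetric game. The construction depends on a parameter $M\in(0,+\infty]$. Theorem 4 uses $M=+\infty$, and Section 4 uses finite values. Put $D=C$ if $M=+\infty$, and $D=X$ otherwise. We may assume that $\|A\|\le1$.

Choose pairwise disjoint positive vectors $u_n\in Z^*$ of norm one. They form an unconditional basic sequence. By reflexivity it is shrinking and boundedly complete, and in particular weakly null; see [12]. The functions $e_n=A^*u_n$ are then weakly null in $L^\infty(\mu)$.

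Let $\mu_0$ be a probability measure equivalent to $\mu$. Representing $L^\infty(\mu)$ as a lattice of continuous functions on a compact space and using dominated convergence, we get $\int|e_n|\,d\mu_0\to0$. After passing to a subsequence, $\sum_n|e_n(\omega)|<\infty$ almost everywhere. Let $k(\omega)$ be the least integer $k\ge1$ such that $\sum_{n>k}|e_n(\omega)|\le1$.

The strategies of the game form the set $K$ of all arrays $t=(t_{n,k})_{n,k\ge1}$ with entries in $[0,1]$ such that

$$t_{n,1}=\dots=t_{n,n}\ge t_{n,n+1}\ge t_{n,n+2}\ge\cdots\qquad\forall n,\tag{11}$$

$$\Big\|\sum_{n\le k}t_{n,k}u_n\Big\|\le1\qquad\forall k,\tag{12}$$

$$|t|:=\sup_k\Big\|\sum_{n\le k}t_{n,1}u_n\Big\|\le M.\tag{13}$$

One may think of row $n$ as a load of size $t_{n,1}$ which arrives at time $n$, and of which $t_{n,k}$ remains at time $k$. Then (12) is a capacity constraint at each time.

The set $K$ is convex, and is compact and metrizable in the product topology. Let $K_0$ be the convex subset of arrays with finitely many nonzero entries. For $t\in K$ put $t_{n,\infty}=\lim_kt_{n,k}$. Let $t^m\in K_0$ be obtained from $t$ by setting to zero all entries with $n>m$ or $k>m$.

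Define

$$a_t(\omega)=\sum_nt_{n,k(\omega)}e_n(\omega),\qquad P(t,x)=\langle x,a_t\rangle-\sum_nt_{n,1}\langle Ax,u_n\rangle\qquad(t\in K,\ x\in D).$$

Splitting the first sum at $n=k(\omega)$ and using (12), we see that $\|a_t\|_\infty\le2$. By dominated convergence $t\mapsto a_t$ is weak$^*$ continuous, so $\langle x,a_t\rangle$ is jointly continuous in $(t,x)$.

If $M<+\infty$, then $b_t=\sum_nt_{n,1}u_n$ converges, has norm $|t|$, and depends weakly continuously on $t$. In this case $P$ is continuous, and we set $P_m=P$ for all $m$.

If $M=+\infty$, then $P$ may take the value $-\infty$. In this case $\langle Ax,u_n\rangle\ge0$ on $D$. So $P$ is the decreasing limit of the continuous functions $P_m$ obtained by keeping only the first $m$ terms of the series $\sum_nt_{n,1}\langle Ax,u_n\rangle$.

In both cases $P$ is upper semicontinuous on $K\times D$, and

$$\lim_mP(t^m,x)=P(t,x).\tag{14}$$

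For nonincreasing sequences $\tau,\sigma$ in $[0,1]$, let

$$\Gamma(\tau,\sigma)=\sum_k(\tau_k\sigma_{k+1}-\tau_{k+1}\sigma_k)=\sum_k(\tau_k-\tau_{k+1})\sigma_{k+1}-\sum_k(\sigma_k-\sigma_{k+1})\tau_{k+1}.$$

The last expression shows that $|\Gamma|\le1$. Writing $t_n$ for row $n$ of $t$, define

$$B(t,s)=\sum_n2^{-n}\big[t_{n,1}-s_{n,1}+\Gamma(t_n,s_n)\big]\qquad(t,s\in K).$$

This payoff rewards taking on large loads and discharging them earlier than the opponent. It is affine in each argument, and satisfies $B(t,s)=-B(s,t)$ and $|B|\le2$. For $s\in K_0$, the function $B(\cdot,s)$ is continuous on $K$.

**Lemma 4.** *For all $t,s\in K$ and $m\ge1$,*

$$B(t^m,s)\ge B(t,s)+\sum_{n\le m}2^{-n}t_{n,\infty}s_{n,\infty}-2^{1-m}.\tag{15}$$

*Proof.* If the entries of $\tau$ after the $m$-th are set to zero, then $\Gamma(\tau,\sigma)$ changes by

$$\tau_{m+1}\sigma_m-\sum_{k>m}(\tau_k\sigma_{k+1}-\tau_{k+1}\sigma_k)\ge\tau_{m+1}\sigma_m-\sigma_m\sum_{k>m}(\tau_k-\tau_{k+1})=\tau_\infty\sigma_m\ge\tau_\infty\sigma_\infty.$$

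This accounts for the rows $n\le m$. Deleting a row $n>m$ lowers the corresponding bracket by at most $2$. □

**Lemma 5.** *Let $S$ be a nonempty convex set. Let $F_m:K\times S\to\mathbb R$ be concave and upper semicontinuous in the first argument and convex in the second, and suppose that $F_m$ decreases to $F$. Then $\max_K\inf_SF=\inf_S\max_KF$.*

*Proof.* Let $\gamma$ be the right-hand side. By Fan's minimax theorem [7], $\max_K\inf_SF_m=\inf_S\max_KF_m\ge\gamma$. So the compact sets $\{t:\inf_SF_m(t,\cdot)\ge\gamma\}$ are nonempty. They decrease with $m$, and any common point satisfies $\inf_SF(t,\cdot)\ge\gamma$. The reverse inequality always holds. □

For $t\in K$ and $x,y\in D$, define

$$\Lambda(t,x)=\sup_{s\in K_0}\{P(s,x)+B(s,t)\},\qquad f(x,y)=\max_{t\in K}\{P(t,y)-\Lambda(t,x)\}.\tag{16}$$

The function $\Lambda$ is finite, jointly lower semicontinuous and convex in $t$. Taking $s=0$ shows that $\Lambda\ge-1$. Hence the maximum in (16) is attained and finite, and

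$$f(x,y)\le\begin{cases}1+2\|y\|&\text{if }M=+\infty,\\ 1+2\|y\|+M\|Ay\|&\text{if }M<+\infty.\end{cases}\tag{17}$$

**Proposition 2.** *The bifunction $f$ is continuous and satisfies (A1)–(A5) on $D\times D$. In particular $R_f=S_f$.*

*Proof.* Fix $x,y\in D$ and put $\Pi(t,s)=P(t,y)-P(s,x)+B(t,s)$. Then

$$f(x,y)=\max_{t\in K}\inf_{s\in K_0}\Pi\ \le\ \sup_{t\in K_0}\inf_{s\in K_0}\Pi\ \le\ \inf_{s\in K_0}\sup_{t\in K_0}\Pi\ \le\ \inf_{s\in K_0}\max_{t\in K}\Pi=f(x,y).$$

The first inequality follows from (14) and (15). The last equality is Lemma 5, applied with $P_m(t,y)$ in place of $P(t,y)$. So all these quantities are equal.

Interchanging $t$ with $s$ and $x$ with $y$ changes the sign of $\Pi$ on $K_0\times K_0$. Therefore $f(y,x)=-f(x,y)$.

The expression $\sup_{K_0}\inf_{K_0}\Pi$ shows that $f(x,\cdot)$ is a supremum of affine functions, and hence convex. By (16), $f$ is the maximum over a compact set of a jointly upper semicontinuous function, and hence is upper semicontinuous. Skew-symmetry now gives continuity of $f$ and concavity of $f(\cdot,y)$. □

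The next proposition shows that an equilibrium strategy must carry the largest total load that (13) allows.

**Proposition 3.** *If $x\in D$ and $x^*\in S_f(x)$, then there exists $t\in K$ such that*

$$|t|=M,\qquad P(t,x)\ge-1,\qquad P(t,y)\ge\langle y,x^*\rangle\quad\forall y\in D.$$

*Proof.* By (16), for each $y\in D$,

$$\max_{t\in K}\{P(t,y)-\Lambda(t,x)-\langle y-x,x^*\rangle\}\ge0.$$

Lemma 5, with $S=D$, provides a single $t\in K$ such that

$$P(t,y)-\langle y,x^*\rangle\ge\Lambda(t,x)-\langle x,x^*\rangle\qquad\forall y\in D.$$

The left-hand side is positively homogeneous in $y$ and $D$ is a cone, so it is nonnegative on $D$. Taking $y=x$ gives $P(t,x)\ge\Lambda(t,x)\ge-1$. In particular $P(t,x)$ is finite.

For any $s\in K$ we have $P(s^m,x)+B(s^m,t)\le\Lambda(t,x)\le P(t,x)$. Letting $m\to\infty$ and using (14) and (15), we obtain

$$P(s,x)+B(s,t)+\sum_n2^{-n}s_{n,\infty}t_{n,\infty}\le P(t,x)\qquad\forall s\in K.\tag{18}$$

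The choice $s=t$ shows that $t_{n,\infty}=0$ for every $n$.

Suppose that $|t|<M$. Then $|t|$ is finite, so $\sum_nt_{n,1}u_n$ converges. For all $j$ and $k$,

$$\Big\|\sum_{n\le k}t_{n,k}u_n\Big\|\le\sum_{n\le j}t_{n,k}+\Big\|\sum_{n>j}t_{n,1}u_n\Big\|.$$

Hence the left-hand side tends to $0$ as $k\to\infty$. Choose $i$ such that it is at most $1/2$ for all $k\ge i$. In particular $t_{i,1}=t_{i,i}\le1/2$.

Let $\theta=\min\{1/2,\ M-|t|\}>0$, and let $s$ be obtained from $t$ by adding $\theta$ to every entry of row $i$. Row $i$ does not occur in (12) for $k<i$, so $s\in K$. Since $a_s=a_t+\theta e_i$ and $s_{i,1}=t_{i,1}+\theta$, we have $P(s,x)=P(t,x)$. On the other hand,

$$B(s,t)=2^{-i}\theta\Big[1+\sum_k(t_{i,k+1}-t_{i,k})\Big]=2^{-i}\theta(1-t_{i,1})>0.$$

This contradicts (18). Thus $|t|=M$. □

*Proof of Theorem 4.* Take $M=+\infty$. By Proposition 2 and (17), it only remains to prove that $S_f$ has empty graph. Suppose that $x^*\in S_f(x)$, and take $t$ as in Proposition 3. For all $y\in C$ and all $k$,

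$$\Big\langle Ay,\sum_{n\le k}t_{n,1}u_n\Big\rangle\le\langle y,a_t-x^*\rangle\le(2+\|x^*\|)\|y\|.$$

By the open mapping theorem there is $\gamma>0$ such that every $z\ge0$ in the unit ball of $Z$ equals $Ay$ for some $y$ with $\|y\|\le\gamma$. Such a $y$ belongs to $C$. The norm of a positive functional is its supremum over the positive part of the unit ball. Hence $|t|\le\gamma(2+\|x^*\|)$, which contradicts $|t|=+\infty$. □

If $Z$ is finite dimensional, then $C$ has nonempty interior and [10] applies. So for a surjection $A$ of $L^1(\mu)$ onto a reflexive lattice $Z$, the operator $S_f$ is maximal monotone for all $f$ satisfying (A1)–(A3) on $\{Ax\ge0\}$ if and only if $\dim Z<\infty$.

For the bifunction of Theorem 4, no $\hat x\in C$ and $\gamma>0$ satisfy $f(\hat x,y)\ge-\gamma\|y-\hat x\|$ for all $y\in C$. Otherwise the sum rule for subdifferentials would produce an element of $S_f(\hat x)$. Consequently $\mathrm{EP}(f,C)$ has no solution, and it still has none after adding to $f$ a term $\langle y-x,\phi(x)\rangle$, for any map $\phi:C\to X^*$. This includes all linear perturbations and the usual proximal regularizations. Likewise, the function $h$ associated with $f$ in the proof of Theorem 3 is admissible and $D_1(h)$ satisfies (Q), but $T_h$ has empty graph.

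Theorem 4 also rules out two natural forms of constraint qualification. Put $Y=\ker A$.

First, the cone $Y\times Z_+$ in $Y\times Z$ has the same lineality space as $C$, and isomorphic quotient space and quotient cone. Yet Theorem 3 applies to it, by Proposition 1(ii). So these data do not determine whether maximality holds.

Second, reflexivity of $X/Y$ gives $X^{**}=X+Y^{\perp\perp}$, and $Y^{\perp\perp}$ lies in the weak$^*$ closure $\overline C^{\,w^*}$ of $C$ in $X^{**}$. So even the condition $X+\overline C^{\,w^*}=X^{**}$ does not ensure that $S_f$ has nonempty graph.

## 4 Failure of maximal monotonicity on the sum of a subspace and a ball

By [10], maximality holds under (A1)–(A3) when $C$ is a closed subspace, and also when $C$ is the unit ball of a Hilbert space. We now show that it can fail on the sum of two such sets.

**Theorem 5.** *Let $X=\ell_1\times\ell_2$ and $W=\{(0,z)\in X:\|z\|\le1\}$. There exist a closed subspace $Y\subset X$ and a bifunction $f$ satisfying (A1)–(A5) on the closed and convex set $C=Y+W$, such that $R_f=S_f$ is not maximal monotone.*

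*Proof.* Let $A:\ell_1\to\ell_2$ be a quotient map, so that $A^*$ is an isometry. For $j\ge1$, let $f_j:\ell_1\times\ell_1\to\mathbb R$ be $2^{-j}$ times the bifunction (16) with $M=j2^j$. By Proposition 2 and (17), $f_j$ is continuous, satisfies (A1)–(A5), and

$$f_j(\xi,\eta)\le2^{-j}(1+2\|\eta\|)+j\|A\eta\|.\tag{19}$$

When $M$ is finite we have $D=\ell_1$, so the last inequality in Proposition 3 says that $x^*=a_t-A^*b_t$. After scaling, every $\xi^*\in S_{f_j}(\xi)$ therefore has the form

$$\xi^*=a-A^*b,\qquad\|a\|\le2^{1-j},\qquad\|b\|=j,\qquad\langle A\xi,b\rangle\le2^{-j}(1+2\|\xi\|).\tag{20}$$

Identify the first factor of $X$ with the $\ell_1$-sum of countably many copies of $\ell_1$, and write its elements as $x=(x_j)_j$. Identify the second factor with the $\ell_2$-sum of countably many copies of $\ell_2$. Put $Jx=(j^2Ax_j)_j$, allowing $\|Jx\|=+\infty$, and define

$$Y=\{(x,z)\in X:z=Jx\}.$$

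Then $C=Y+W=\{(x,z)\in X:\|Jx-z\|\le1\}$. Both $Y$ and $C$ are closed, because $\|Jx-z\|$ is lower semicontinuous.

For $p=(x,z)$ and $q=(y,w)$ in $C$, define

$$\varphi(p)=2\|Jx\|^2+2\|z\|^2,\qquad f(p,q)=\sum_jf_j(x_j,y_j)+\varphi(q)-\varphi(p).$$

On $C$ we have $\|Jx\|\le1+\|z\|$ and

$$\sum_{j>n}j\|Ax_j\|\le\|Jx\|\Big(\sum_{j>n}j^{-2}\Big)^{1/2}.$$

By (19) and skew-symmetry, the series defining $f$ converges uniformly on bounded subsets of $C\times C$. The function $\varphi$ is finite, convex and lower semicontinuous on $C$. So $f$ satisfies (A1)–(A5), and $R_f=S_f$ is monotone.

Let $p^*=(x^*,z^*)\in S_f(p)$. We claim that $\|Jx-z\|=1$. Otherwise all sufficiently small variations of a single block $x_j$ keep $p$ in $C$. Then the block $x_j^*$ is a subgradient at $x_j$ of the convex function $f_j(x_j,\cdot)+2j^4\|A\,\cdot\|^2$. By the sum rule and (20),

$$x_j^*=a-A^*(b-4j^4Ax_j),\qquad\|b-4j^4Ax_j\|^2\ge j^2-8j^42^{-j}(1+2\|x\|).$$

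Since $A^*$ is an isometry and $\|a\|\le1$, we get $\|x_j^*\|\to\infty$. This is impossible, because $\sup_j\|x_j^*\|=\|x^*\|$. The claim is proved.

It follows that $S_f(0)=\emptyset$, and that $\varphi(p)\ge\|Jx-z\|^2=1$ whenever $p^*\in S_f(p)$. By (19), $\sum_jf_j(x_j,0)\le1$. The subgradient inequality at $q=0$ then gives

$$\langle p,p^*\rangle\ge-f(p,0)\ge\varphi(p)-1\ge0\qquad\forall(p,p^*)\in G(S_f).$$

Thus $(0,0)$ does not belong to $G(S_f)$, but can be added to it without destroying monotonicity. □

We have not characterized the pairs $(X,Y)$ for which (Q) implies maximality. Property (U), for some equivalent norm, is sufficient, and we do not know whether it is necessary. Theorems 3 and 4 together show that no equivalent norm on $L^1[0,1]$ has property (U) when the quotient by $Y$ is isomorphic to an infinite dimensional reflexive Banach lattice.
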